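# A Short Proof of Model Selection Consistency of Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Yu (2006) showed that the Irrepresentable Condition is sufficient, and almost necessary, for Lasso to recover the signs of a sparse regression vector. The standard proof combines subgradient optimality conditions, a primal-dual witness and a uniqueness argument. For necessity it adds a central limit theorem or assumes symmetric noise.

We obtain sufficiency, uniqueness and necessity from one algebraic identity, which records the cost of exchanging an irrelevant predictor for its regression on the relevant ones. A short chain of inequalities replaces the central limit theorem. This proves the consistency theorems for both fixed and growing $p$, and gives necessity in every dimension for any noise distribution with mean zero and finite positive variance. One clause of the original statement, an exponential rate under a second moment alone, is false. We prove that this clause holds exactly when the noise is sub-Gaussian.

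**Keywords:** Lasso, Irrepresentable Condition, sign consistency, exchange argument, heavy tails

## 1. Introduction

Lasso (Tibshirani, 1996) fits a regression and selects its variables by solving a single convex problem. Whether it selects the right variables depends on how well the irrelevant predictors can imitate the relevant ones. Zhao and Yu (2006) made this precise through their Irrepresentable Condition. In this paper we prove their result by carrying out the imitation and computing its cost.

Consider the model

$$Y = X\beta+\varepsilon,$$

where $X$ is a deterministic $n\times p$ matrix with columns $X_j$ and rows $x_i$. The entries of $\varepsilon$ are independent draws from a fixed distribution with mean $0$ and variance $\sigma^2\in(0,\infty)$. The quantities $X$, $p$ and $\beta$ may depend on $n$, which we usually suppress. For $\lambda\ge0$, the Lasso estimate $\hat\beta(\lambda)$ minimizes

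$$L(b)=\|Y-Xb\|_2^2+\lambda\|b\|_1. \tag{1}$$

Conditions of irrepresentable type were also found by Fuchs (2005), Meinshausen and Bühlmann (2006) and Zou (2006). Zhao and Yu argue from the Karush-Kuhn-Tucker (KKT) conditions. The simplest complete treatment we know is the primal-dual witness method of Wainwright (2009). It solves Lasso on the true support, extends a subgradient to the other coordinates, checks strict dual feasibility, and applies a uniqueness lemma.

For necessity, Zhao and Yu use asymptotic normality with $p$ fixed. Wainwright (2009) and Graczyk et al. (2023) allow any $p$ but assume symmetric noise, so their results do not contain the original one. Lahiri (2021) gives necessary and sufficient conditions in high dimensions in terms of lower and upper irrepresentable conditions.

Our proof replaces the penalty on the relevant coefficients by a linear function and then changes variables, after which the objective splits into two separate parts. Its ingredients have precedents. The linearized penalty occurs in the limit theory of Knight and Fu (2000), and the change of variables is the partial regression of Frisch and Waugh (1933). The closest arguments are those of Tropp (2004), who re-expresses competing predictors through the true ones in the noiseless problem, and Tropp (2006, Lemma 6), who compares objective values starting from a subgradient of the restricted problem. A related identity at the noiseless Lasso solution is derived from the KKT conditions by van de Geer and Bühlmann (2009, Lemma 6.1). Our contribution is to arrange these ideas into an identity that holds at every point and proves both directions with no optimality theory.

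Section 2 states the identity and the results. Section 3 gives two examples, and Section 4 compares the proof with earlier ones. Appendix A contains all proofs.

## 2. Sign Consistency and the Exchange Identity

When $p>n$, (1) can have several minimizers. We therefore count uniqueness as part of correct selection.

**Definition 1** We write $\hat\beta(\lambda)=_s\beta$ if $L$ has exactly one minimizer and its sign vector is $\operatorname{sign}(\beta)$, where $\operatorname{sign}(0)=0$. The failure probability is $\pi_n(\lambda)=1-P(\hat\beta(\lambda)=_s\beta)$.

**Definition 2** Lasso is **strongly sign consistent** if $\pi_n(\lambda_n)\to0$ for some deterministic sequence $\lambda_n$. It is **general sign consistent** if $P(\exists\lambda\ge0:\hat\beta(\lambda)=_s\beta)\to1$.

Order the predictors so that $\beta=(\beta_{(1)},0)$, where all $q$ entries of $\beta_{(1)}$ are nonzero. Put $s=\operatorname{sign}(\beta_{(1)})$ and $\beta_{\min}=\min_{i\le q}|\beta_i|$. Split $X=(A,B)$ and $C^n=X'X/n$ accordingly. As in Zhao and Yu, $C^n_{11}=A'A/n$ is assumed invertible throughout. Regressing $B$ on $A$ gives

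$$B=A\Gamma+R,\qquad A'R=0. \tag{2}$$

Let $\theta=\Gamma's=C^n_{21}(C^n_{11})^{-1}s$. The entries $\theta_j$ and the columns $R_j$ are indexed by $j>q$.

**Strong Irrepresentable Condition.** $\|\theta\|_\infty\le1-\eta$ for some $\eta\in(0,1]$ not depending on $n$.

**Weak Irrepresentable Condition.** $\|\theta\|_\infty<1$.

For $u\in\mathbb R^q$ and $v\in\mathbb R^{p-q}$, define

$$F(u,v)=\|Y-Au-Bv\|_2^2+\lambda(s'u+\|v\|_1).$$

Then $F\le L$ everywhere, and $F=L$ wherever $\operatorname{sign}(u)=s$. Give the irrelevant predictors weights $v$, and subtract their representation $\Gamma v$ from the relevant weights. The effect is described by the **exchange identity**

$$F(u-\Gamma v,\,v)=F(u,0)+\|Rv\|_2^2-2\varepsilon'Rv+\lambda(\|v\|_1-\theta'v). \tag{3}$$

On the right, only the first term involves $u$. It is a positive definite quadratic, whose unique minimizer is

$$\tilde u=\beta_{(1)}+(A'A)^{-1}\left(A'\varepsilon-\tfrac{\lambda}{2}s\right). \tag{4}$$

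Using (3) for all $v$ gives part (a) below, and using it for small $v$ gives part (b).

**Proposition 1.** Fix $\varepsilon$ and $\lambda\ge0$.

(a) If $\operatorname{sign}(\tilde u)=s$ and $2|R_j'\varepsilon|<\lambda(1-|\theta_j|)$ for all $j>q$, then $\hat\beta(\lambda)=_s\beta$.

(b) If $\hat\beta(\lambda)=_s\beta$, then $|\lambda\theta_j+2R_j'\varepsilon|\le\lambda$ for all $j>q$, with strict inequality when $R_j=0$.

These are the familiar inequalities that are usually extracted from the KKT conditions. To turn them into probabilities, let

$$T(t)=\sup\{P(|a'\varepsilon|\ge t):\ n\ge1,\ a\in\mathbb R^n,\ \|a\|_2\le1\}.$$

With $\Lambda_{\min}$ denoting the smallest eigenvalue, consider the design bounds

$$\max_j\|X_j\|_2^2\le nM_1,\qquad \Lambda_{\min}(C^n_{11})\ge M_2>0. \tag{5}$$

**Proposition 2.** The following hold for every $n$, $p$ and $q$.

(a) Assume (5) and the Strong Irrepresentable Condition. If $\lambda>0$ and $\lambda\sqrt q\le nM_2\beta_{\min}$, then

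$$\pi_n(\lambda)\le p\,T\!\left(\frac{\eta\lambda}{2\sqrt{nM_1}}\right).$$

(b) If the Weak Irrepresentable Condition fails, then

$$P(\exists\lambda\ge0:\hat\beta(\lambda)=_s\beta)\le1-\delta,$$

where $\delta>0$ depends only on the noise distribution.

Theorems 1 to 4 follow from Proposition 2 by substitution. They are numbered as in Zhao and Yu (2006).

### 2.1 Consistency for Small $q$ and $p$

For fixed $p$, $q$ and $\beta$, Zhao and Yu assume

$$C^n\to C\quad\text{with } C\text{ positive definite}, \tag{6}$$

$$\max_{i\le n}\|x_i\|_2^2/n\to0. \tag{7}$$

Condition (7) serves their normal approximation, and we do not need it.

**Theorem 1.** Let $p$, $q$ and $\beta$ be fixed. Under (6) and the Strong Irrepresentable Condition, Lasso is strongly sign consistent. Specifically, let $0\le c<1$, $\lambda_n/n\to0$ and $\lambda_n/n^{(1+c)/2}\to\infty$. Then

$$\pi_n(\lambda_n)=O(n/\lambda_n^2)\to0.$$

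If the noise is sub-Gaussian, meaning that $Ee^{t\varepsilon_1}\le e^{\nu t^2/2}$ for some $\nu>0$ and all real $t$, then $\pi_n(\lambda_n)=o(e^{-n^c})$.

The original theorem asserts the last rate without the sub-Gaussian assumption. For $c=0$ that assertion is just $\pi_n(\lambda_n)\to0$, which is included above. For $c>0$ it is false, as Section 2.3 shows.

**Theorem 2.** If Lasso is general sign consistent, then the Weak Irrepresentable Condition holds for all sufficiently large $n$. Here $p$, $q$ and $\beta$ may vary with $n$, and neither (6) nor (7) is assumed.

Under (6), the minimizer of $L$ is unique for all large $n$ and all $\lambda\ge0$. The uniqueness requirement in Definition 1 is then automatic, so Theorem 2 contains the original necessity theorem.

### 2.2 Consistency for Large $p$ and $q$

Now let $p$ and $q$ grow, with $M_1$ and $M_2$ in (5) held constant. Suppose that for constants $0\le c_1<c_2\le1$ and $M_3>0$,

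$$q=O(n^{c_1}),\qquad \beta_{\min}\ge M_3\,n^{(c_2-1)/2}. \tag{8}$$

**Theorem 3.** Assume (5), (8) and the Strong Irrepresentable Condition. If $E\varepsilon_1^{2k}<\infty$ for an integer $k\ge1$ and $p=o(n^{(c_2-c_1)k})$, then Lasso is strongly sign consistent. Specifically, whenever $\lambda_n/\sqrt n=o(n^{(c_2-c_1)/2})$ and $(\lambda_n/\sqrt n)^{2k}/p\to\infty$,

$$\pi_n(\lambda_n)=O(pn^k/\lambda_n^{2k})\to0.$$

**Theorem 4.** Assume (5), (8) and the Strong Irrepresentable Condition. If the noise is Gaussian, or more generally sub-Gaussian, and $p=O(e^{n^{c_3}})$ with $0\le c_3<c_2-c_1$, then Lasso is strongly sign consistent. Specifically, whenever $\lambda_n\propto n^{(1+c_4)/2}$ with $c_3<c_4<c_2-c_1$,

$$\pi_n(\lambda_n)=o(e^{-n^{c_3}}).$$

### 2.3 Analysis of the Exponential Rate

The original proof of Theorem 1 replaces the tail of a normalized sum by the tail of its Gaussian limit, at a threshold that tends to infinity. Convergence in distribution does not justify this step. In fact the conclusion fails for every noise distribution excluded by our version.

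**Theorem 5.** Let $0<c<1$, and suppose the noise is not sub-Gaussian. Then there are designs with $p=2$, $\beta=(1,0)'$ and $C^n=I$ that satisfy (7), and a sequence $\lambda_n$ as in Theorem 1, such that

$$\pi_n(\lambda_n)\ge\tfrac34e^{-n^c}\quad\text{for infinitely many }n.$$

These designs satisfy the Strong Irrepresentable Condition with $\eta=1$. Thus Theorem 1 proves the original statement for all noise distributions for which that statement is true.

## 3. Examples

### 3.1 Example 1: The Exchange with Three Variables

We take an exactly orthogonal version of Zhao and Yu's first simulation. Let $X_1$, $X_2$ and $e$ be orthogonal with squared norm $n$. Let $X_3=\frac23X_1+\frac23X_2+\frac13e$ be the irrelevant predictor.

Start from any vector with the correct signs. Put a small weight $t$ on $X_3$, and subtract $2t/3$ from each of the other two coefficients. The squared error changes by $nt^2/9-\frac23t\,e'\varepsilon$.

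If $\beta_1,\beta_2>0$ and $t>0$, the penalty falls by $\lambda t/3$. So whenever $e'\varepsilon>0$, a small exchange lowers $L$, and no $\lambda$ gives the correct signs. If $\beta_1$ and $\beta_2$ have opposite signs, the penalty rises by $\lambda|t|$. This outweighs any gain in fit once $\lambda>\frac23|e'\varepsilon|$.

### 3.2 Example 2: Heavy Tails

Heavy tails are known to impair selection by Lasso (Fan et al., 2014), and they defeat the exponential rate even for a balanced design. For even $n$, let $X_1=(1,\dots,1)'$, $X_2=(1,-1,\dots,1,-1)'$ and $\beta=(1,0)'$. Take Student $t_3$ noise and $\lambda_n=o(n)$.

By Proposition 1(b), correct selection requires $|X_2'\varepsilon|\le\lambda_n/2$. For large $n$ this fails if $|\varepsilon_1|>n$ and the sum of the other terms of $X_2'\varepsilon$ lies in $[-2\sigma\sqrt n,2\sigma\sqrt n]$. Independence and Chebyshev's inequality give $\pi_n(\lambda_n)\ge\frac34P(|\varepsilon_1|>n)$, and this lower bound has order $n^{-3}$.

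## 4. Discussions

Table 1 compares our proof with the route of Zhao and Yu (2006) and Wainwright (2009).

| Step | Standard route | This paper |
|---|---|---|
| Optimality | KKT conditions and a primal-dual pair | Identity (3) and $s'u\le\lVert u\rVert_1$ |
| Uniqueness for $p>n$ | A further argument from strict dual feasibility | The same inequality that gives optimality |
| Deterministic converse | Solve the KKT system and substitute | Identity (3) with small $v$ |
| Positive chance of failure | Central limit theorem under (6) and (7), or symmetric noise | Inequality (9) below |

Table 1: The steps in the two proofs.

The upper tail bounds and the union bound are standard, and we claim no novelty for them. The simplification lies in the four steps of the table. It also removes assumptions: (7) disappears, and necessity holds in any dimension without symmetry.

Identity (3) gives the Irrepresentable Condition a direct meaning. Near a correctly signed vector, $1-|\theta_j|$ is the smallest net increase in $L_1$ norm per unit of weight moved onto predictor $j$ from its representation. When this cost is positive, a large enough $\lambda$ makes it outweigh the noise. When it is not, noise of one sign makes the exchange profitable for every $\lambda$.

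## Appendix A. Proofs

We begin with three facts about weighted sums, which we prove for completeness. The first two are textbook bounds. The third also follows from the inequality of Marcinkiewicz and Zygmund (1937) and the classical second moment argument that ends our proof (see Veraar, 2008).

**Lemma 1.**

(a) If $E\varepsilon_1^{2k}<\infty$ for an integer $k\ge1$, then $T(t)\le Kt^{-2k}$ for a constant $K$ and all $t>0$.

(b) For sub-Gaussian noise, $T(t)\le2e^{-t^2/(2\nu)}$ for all $t>0$.

(c) There is $\delta>0$ such that $P(a'\varepsilon>0)\ge\delta$ for all $n$ and all nonzero $a\in\mathbb R^n$.

**Proof of Lemma 1.** It suffices to consider $Z=a'\varepsilon$ with $\|a\|_2=1$.

(a) Expand $EZ^{2k}$, and group the terms by the partition of the $2k$ factors into blocks of equal indices. A partition with a singleton block contributes $0$. One with block sizes $m_1,\dots,m_r\ge2$ contributes at most

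$$\prod_{l=1}^r\Big(E|\varepsilon_1|^{m_l}\sum_i|a_i|^{m_l}\Big)\le E\varepsilon_1^{2k},$$

by Jensen's inequality and $\sum_i|a_i|^{m_l}\le1$. The number of partitions depends only on $k$, so Markov's inequality gives the claim.

(b) By independence, $Ee^{\pm xZ}\le e^{\nu x^2/2}$. Apply Markov's inequality with $x=t/\nu$.

(c) The characteristic function of $\varepsilon_1$ is $\phi(x)=1-\sigma^2x^2/2+o(x^2)$. Fix $t>0$ such that $|\phi(x)|\le e^{-\sigma^2x^2/4}$ for $|x|\le t$. Then $|Ee^{\mathrm itZ}|=\prod_l|\phi(ta_l)|\le e^{-\sigma^2t^2/4}$. Using $EZ=0$ and then the Cauchy-Schwarz inequality,

$$1-e^{-\sigma^2t^2/4}\le E|1-e^{\mathrm itZ}|\le tE|Z|=2tE[Z\mathbf 1_{Z>0}]\le2t\sigma\sqrt{P(Z>0)}. \tag{9}$$

Since $t$ does not depend on $n$ or $a$, this proves (c). ∎

**Proof of Identity (3).** By (2), the residual at $(u-\Gamma v,v)$ is $(Y-Au)-Rv$, and $R'(Y-Au)=R'\varepsilon$. Its squared norm is therefore $\|Y-Au\|_2^2+\|Rv\|_2^2-2\varepsilon'Rv$. The penalty in $F$ at that point is $\lambda(s'u-\theta'v+\|v\|_1)$. Adding the two gives (3). ∎

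**Proof of Proposition 1.** (a) The terms after $F(u,0)$ in (3) add up to at least

$$\sum_{j>q}\big(\lambda(1-|\theta_j|)-2|R_j'\varepsilon|\big)|v_j|,$$

which is positive unless $v=0$. Every point of $\mathbb R^p$ has the form $(u-\Gamma v,v)$, so $(\tilde u,0)$ is the unique minimizer of $F$. Since $\operatorname{sign}(\tilde u)=s$, every other point $b$ satisfies

$$L(b)\ge F(b)>F(\tilde u,0)=L(\tilde u,0).$$

(b) Let $(u,0)$ be the unique minimizer of $L$, with $\operatorname{sign}(u)=s$. Let $v$ have the single nonzero entry $v_j=t$. For small $|t|$, the vector $u-\Gamma v$ also has sign $s$, so $F=L$ at both points in (3). Hence

$$0<t^2\|R_j\|_2^2+\lambda|t|-t(\lambda\theta_j+2R_j'\varepsilon).$$

Using both signs of $t$, we get $|\lambda\theta_j+2R_j'\varepsilon|<\lambda+|t|\,\|R_j\|_2^2$ for all small $t\ne0$. Both assertions follow. ∎

**Proof of Proposition 2.** (a) Let $h_i'$ be the rows of $H=(A'A)^{-1}A'$. Since $HH'=(A'A)^{-1}$, we have $\|h_i\|_2\le(nM_2)^{-1/2}$. Also $\|R_j\|_2\le\|X_j\|_2\le\sqrt{nM_1}$.

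Put $\tau=\eta\lambda/(2\sqrt{nM_1})$. By the union bound, outside an event of probability at most $pT(\tau)$,

$$2|R_j'\varepsilon|<\eta\lambda\quad(j>q),\qquad |h_i'\varepsilon|<\frac{\tau}{\sqrt{nM_2}}\le\frac{\lambda}{2nM_2}\quad(i\le q).$$

The last step uses $\eta\le1$ and $M_2\le\|X_i\|_2^2/n\le M_1$. By (4) and $\|s\|_2=\sqrt q$, for each $i\le q$ we then have

$$|\tilde u_i-\beta_i|<\frac{\lambda(1+\sqrt q)}{2nM_2}\le\beta_{\min}.$$

Thus $\operatorname{sign}(\tilde u)=s$, and Proposition 1(a) applies.

(b) Choose $j$ with $|\theta_j|\ge1$. By Proposition 1(b), correct selection at any $\lambda\ge0$ forces both $R_j\ne0$ and $\theta_jR_j'\varepsilon\le0$. These conditions do not involve $\lambda$. By Lemma 1(c) with $a=\theta_jR_j$, they hold with probability at most $1-\delta$. ∎

**Proof of Theorems 1, 3 and 4.** In Theorem 1, (6) gives (5) for large $n$, and $\lambda_n\sqrt q/n=o(\beta_{\min})$ because $\beta$ is fixed. In Theorems 3 and 4, (8) gives $\lambda_n\sqrt q/n=o(n^{(c_2-1)/2})=o(\beta_{\min})$. So in each case Proposition 2(a) applies for large $n$. Parts (a) and (b) of Lemma 1 then give, respectively,

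$$\pi_n(\lambda_n)=O(pn^k/\lambda_n^{2k})\qquad\text{and}\qquad\pi_n(\lambda_n)\le2p\,e^{-\kappa\lambda_n^2/n},$$

where $\kappa=\eta^2/(8\nu M_1)$.

Theorem 1 follows from the first bound with $k=1$, and from the second with $\lambda_n^2/n^{1+c}\to\infty$. Theorem 3 is the first bound; an admissible $\lambda_n$ is given by $(\lambda_n/\sqrt n)^{2k}=(p\,n^{(c_2-c_1)k})^{1/2}$. Theorem 4 follows from the second bound, because $\lambda_n^2/n\propto n^{c_4}$ and $c_4>c_3$. ∎

**Proof of Theorem 2.** By general sign consistency, the probability in Proposition 2(b) exceeds $1-\delta$ for all large $n$. For those $n$ the Weak Irrepresentable Condition must hold. ∎

This completes the proof of the consistency theorems. The remaining argument shows only that the correction to the rate is unavoidable.

**Proof of Theorem 5.** A centered variable $\xi$ is sub-Gaussian if $P(|\xi|\ge t)\le2e^{-t^2/K^2}$ for some $K$ and all $t\ge0$ (Vershynin, 2018, Proposition 2.5.2). It is enough to have this for large $t$, since $K$ can be increased.

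We claim that for each integer $m\ge1$, infinitely many $n$ satisfy

$$P(|\varepsilon_1|>m^2n^{c/2})\ge e^{-n^c}. \tag{10}$$

Otherwise, for large $t$, choosing $n$ with $m^2n^{c/2}<t\le m^2(n+1)^{c/2}$ would give $P(|\varepsilon_1|\ge t)\le e^{-t^2/(2m^4)}$, and the noise would be sub-Gaussian. We can therefore choose $n_1<n_2<\cdots$ such that $n_m\ge e^m$ and (10) holds at $n=n_m$.

For $n_m\le n<n_{m+1}$, put $\lambda_n=mn^{(1+c)/2}$. This sequence is admissible, because $m\to\infty$ and $m\le\log n$. Let $a$ be a unit vector with $a_1=1/m$, equal entries in positions $2,\dots,\lceil n/2\rceil$, and zeros afterwards. Set $X_2=\sqrt n\,a$. Let $X_1$ vanish on the first $\lceil n/2\rceil$ rows and be constant on the rest, with norm $\sqrt n$.

Then $C^n=I$, $\theta=0$ and $R_2=X_2$. Also $\max_i\|x_i\|_2^2/n\le m^{-2}+O(1/n)$, so (7) holds.

By Proposition 1(b), correct selection requires $|a'\varepsilon|\le mn^{c/2}/2$. At $n=n_m$, the independent events

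$$|a_1\varepsilon_1|>mn^{c/2}\qquad\text{and}\qquad\Big|\sum_{i>1}a_i\varepsilon_i\Big|\le2\sigma$$

have probabilities at least $e^{-n^c}$ and $3/4$, by (10) and Chebyshev's inequality. Together they violate that requirement once $m\ge4\sigma$. ∎

## References

J. Fan, Y. Fan, and E. Barut. Adaptive robust variable selection. *Annals of Statistics*, 42:324–351, 2014.

R. Frisch and F. V. Waugh. Partial time regressions as compared with individual trends. *Econometrica*, 1:387–401, 1933.

J.-J. Fuchs. Recovery of exact sparse representations in the presence of bounded noise. *IEEE Transactions on Information Theory*, 51:3601–3608, 2005.

P. Graczyk, U. Schneider, T. Skalski, and P. Tardivel. A unified framework for pattern recovery in penalized and thresholded estimation and its geometry. arXiv:2307.10158, 2023.

K. Knight and W. Fu. Asymptotics for Lasso-type estimators. *Annals of Statistics*, 28:1356–1378, 2000.

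S. N. Lahiri. Necessary and sufficient conditions for variable selection consistency of the LASSO in high dimensions. *Annals of Statistics*, 49:820–844, 2021.

J. Marcinkiewicz and A. Zygmund. Sur les fonctions indépendantes. *Fundamenta Mathematicae*, 29:60–90, 1937.

N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the Lasso. *Annals of Statistics*, 34:1436–1462, 2006.

R. Tibshirani. Regression shrinkage and selection via the Lasso. *Journal of the Royal Statistical Society, Series B*, 58:267–288, 1996.

J. A. Tropp. Greed is good: Algorithmic results for sparse approximation. *IEEE Transactions on Information Theory*, 50:2231–2242, 2004.

J. A. Tropp. Just relax: Convex programming methods for identifying sparse signals in noise. *IEEE Transactions on Information Theory*, 52:1030–1051, 2006. Corrigendum, 2009.

S. van de Geer and P. Bühlmann. On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics*, 3:1360–1392, 2009.

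M. Veraar. A note on optimal probability lower bounds for centered random variables. arXiv:0803.0727, 2008.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55:2183–2202, 2009.

P. Zhao and B. Yu. On model selection consistency of Lasso. *Journal of Machine Learning Research*, 7:2541–2563, 2006.

H. Zou. The adaptive Lasso and its oracle properties. *Journal of the American Statistical Association*, 101:1418–1429, 2006.
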